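\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\logit}{logit}

\begin{document}

\begin{center}
{\Large\bf Competition, cooperativity, and the minimal energy cost of writing
information into dendritic spines in finite time}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask how little entropy production $E$ suffices to write $k$ nats of information about a
stimulus into $N$ interacting spines in a time $\tau$. Spines have $q$ states, change one at a
time with rates at most $\beta$, and relax at a rate at least $\alpha\le\beta$ when their
neighbors are held fixed. For $\tau\ge(\alpha\beta)^{-1/2}$ we prove
\[
E\;\ge\; \frac{c_q\,k}{\beta\tau\,\chi\ln\left(1+\frac{N}{\chi k}\right)},
\]
where $\chi$ is the chromatic number of the interaction graph. For $k\le N/100$ this is attained,
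up to a constant, by sparsely stimulated groups of mutually competing binary spines. Competition can
thus raise the information per energy to the order of $\beta\tau N/k$. Positive cooperativity cannot.
For binary spines with Glauber kinetics, $\beta\tau\ge1$, and stimuli acting through local fields,
it gives at most $C\beta\tau\ln^2(2+N/k)$ nats per unit of peak dissipated work, whatever its
strength and range. For binary spines with rates at most $\beta$ and unrestricted interactions we
also find two exact constants. From the uniform initial state, $E\ge k^2/(s_*N\beta\tau)$ with
$s_*=0.4828\ldots$. If after learning the spines flip independently at rate $\mu$, the
information left at time $T$ is at most $\beta\tau E/(e^{4\mu T}-1)$. Neither constant can be
improved.
\end{abstract}

\section*{1. Introduction.}

Karbowski and Urban (2024) studied information and energy during long term potentiation (LTP) in a
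chain of stochastic dendritic spines. Their numerical results, based on a pair approximation,
show several trends. Learning uses energy much faster than remembering. Sparse stimulation is
the most efficient. Negative cooperativity (competition) favors information per energy, while
positive cooperativity favors memory time. Efficiency falls as spines are added. These trends
concern one family of rates and stimuli. Behind them lies a general question: what is the least
energy with which a population of synapses can acquire a given amount of information in a given time,
and which interactions reach it?

Several partial answers exist. Goldt and Seifert (2017) bounded learned information by
thermodynamic cost, but their bound does not involve the duration of learning. Optimal transport gives
finite-time costs when the mean number of jumps is prescribed and the rates are otherwise free
(Dechant 2022; Van Vu and Saito 2023), including the cost of a measurement (Nagase and Sagawa
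2024). That setting does not ask which unit may influence which. Lahiri et al (2016)
related power, precision and speed for slow signals, and noted that positive coupling on an Ising
ring lowers the Fisher information per power. Ngampruetikorn et al (2020) found benefits of negative coupling for two
sensors. Tanabe (2026) treated many bits with bounded rates, but for maintenance of information
rather than for writing. The closest work is that of Rolandi et al (2023), who showed that
interactions can greatly lower the dissipation of erasure. They assumed slow driving and one
relaxation time that interactions do not change, and they listed the removal of both assumptions
as open.

The present study makes neither assumption, and it concerns writing rather than erasure. First, we find the optimal
information per energy, up to a constant, for single-spine kinetics with bounded rates, a
minimal relaxation rate, learning times that are not too short, and $k\le N/100$ (Theorem 1). It is a product of three
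factors, due to time, connectivity and sparseness. Connectivity enters through the chromatic
number, so a chain or a tree gains at most a constant factor. Second, we show that the sign of the coupling matters. With
Glauber kinetics and stimulation by local fields, positive cooperativity improves on uncoupled
spines by at most one logarithm, when cost is measured by peak dissipated work (Theorem 2). Third,
for binary spines with unrestricted interactions we obtain sharp constants for the cost of
writing from the uniform state (Theorem 3), and for its trade-off with memory time under independent decay (Theorem 4). All results concern the full master equation, with no closure.

\section*{2. Model of interacting spines during learning.}

\subsection*{2.1. Stimuli and stochastic dynamics.}

The state of the system is $X=(X_1,\dots,X_N)$, where each $X_i$ takes $q\ge2$ values. We write
$X_{-i}$ for all spines except $i$. A stimulus $M$ is drawn from a finite set with an arbitrary
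distribution. The initial distribution $P_0$ is strictly positive and does not depend on $M$.
Given $M=m$, spine $i$ jumps from $s$ to $s'$ with a rate $w_{ss'}$ that may depend on $i$, on $m$, on
time (piecewise continuously), and on the states of the neighbors of $i$ in a fixed graph. The distribution
at time $t$ is $P^m_t$.

Let $\chi$ be the chromatic number of the graph, i.e., the least number of colors such that
neighbors get different colors. Uncoupled spines have $\chi=1$, and chains and trees have $\chi=2$.
A dendrite on which every $\ell$ consecutive spines interact has $\chi=\ell$. We use two conditions,
with $0<\alpha\le\beta$.

\begin{itemize}
\item[(A1)] Every rate is at most $\beta$.
\item[(A2)] For each $i,m,t$ and each state of the neighbors, there is a probability vector $\kappa$
with $w_{ss'}\ge\alpha\kappa_{s'}$ for all $s\ne s'$.
\end{itemize}

Condition (A2) holds, for example, if every existing spine is eliminated at a rate at least $\alpha$.
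Detailed balance is not required. The model of Karbowski and Urban with cooperativity $|\gamma|<1$
is a special case, with $q=4$ and $\chi\le2$.

\subsection*{2.2. Information gain and energy cost.}

Information gain is the mutual information $I(t)=I(M;X(t))$, in nats, so that $I(0)=0$. Karbowski and Urban use instead the
Kullback--Leibler divergence $D$ from the baseline. Its average over stimuli exceeds $I$ by a term
that carries no information about which stimulus occurred.

Energy cost is the entropy production averaged over stimuli, in thermal units. For a given spine $i$, define
\[
p_s=\Pr(X_i=s\mid M,X_{-i}),\qquad \bar p_s=\Pr(X_i=s\mid X_{-i}),\qquad
z_s=\ln\frac{p_s}{\bar p_s},\qquad J_{ss'}=p_sw_{ss'} .
\]
Brackets denote averages over all random variables. The entropy production rate is
\begin{equation}
\sigma=\sum_i\sigma_i,\qquad
\sigma_i=\av{\sum_{s<s'}(J_{ss'}-J_{s's})\ln\frac{J_{ss'}}{J_{s's}}} . \label{epr}
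\end{equation}
We put $E(t)=\int_0^t\sigma$ and $E=E(\tau)$, and we may assume $E<\infty$. The master equation gives
\begin{equation}
\frac{dI}{dt}=\sum_i\av{\sum_{s<s'}(J_{ss'}-J_{s's})(z_{s'}-z_s)}, \label{rate}
\end{equation}
because $z_{s'}-z_s$ is the change of $\ln[P^M_t(x)/\Pr(X(t)=x)]$ in the jump $s\to s'$.

Below, $c$ and $C$ are positive absolute constants that may change from line to line. A subscript $q$ allows dependence on $q$.

\subsection*{2.3. Glauber kinetics and dissipated work.}

An important special case has $x\in\{0,1\}^N$, a fixed interaction energy $U$, and stimuli that act
through continuously differentiable local fields $h^m_i(t)$. Let
\[
\pi^m_t(x)\propto\exp\Big(-U(x)+\sum_ih_i^m(t)x_i\Big),\qquad
\rho_i=\pi^m_t(x_i=1\mid x_{-i}).
\]
Glauber kinetics means $w_{01}=\beta\rho_i$ and $w_{10}=\beta(1-\rho_i)$. Then (A1) and (A2) hold with
$\alpha=\beta$. Cooperativity is \emph{positive} if each $\rho_i$ is nondecreasing in every other
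spine. This includes $U=-\sum_{i<j}\gamma_{ij}x_ix_j$ with arbitrary $\gamma_{ij}\ge0$. Pair couplings
with $\gamma_{ij}\le0$ are called \emph{competitive}.

Define the lag, the dissipated work, and its peak value by
\begin{equation}
\mathcal D(t)=\av{D(P^M_t\|\pi^M_t)},\qquad W(t)=E(t)+\mathcal D(t),\qquad W_*=\max_{t\le\tau}W(t).
\end{equation}
Differentiation gives
\begin{equation}
W(t)=\mathcal D(0)+\int_0^t\av{\sum_i\dot h^M_i\,\big[\pi^M(x_i=1)-P^M(x_i=1)\big]}. \label{work}
\end{equation}
For a system that starts in equilibrium, $W(t)$ is the work done up to time $t$ in excess of the
change of equilibrium free energy. Clearly $E\le W_*$.

\section*{3. Derivation of bounds on the rate of information gain.}

We first compare Eqs.~(\ref{epr}) and (\ref{rate}) term by term, in the spirit of the
current--dissipation bounds of Shiraishi et al (2016). Take a pair of states, labeled so that
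$y=z_{s'}-z_s\ge0$, and put $A=J_{ss'}$, $B=J_{s's}$. For every $\lambda>0$, (A1) implies
\begin{equation}
(A-B)\Big(y-\lambda\ln\frac AB\Big)\le\frac{\beta y^2}{4\lambda}\min\big(p_s,\;p_{s'}e^{y/\lambda}\big). \label{pair}
\end{equation}
Indeed, the left side is positive only if $u=\ln(A/B)$ lies in $(0,y/\lambda)$. It is then at most
$Au(y-\lambda u)\le Ay^2/4\lambda$. Moreover $A\le\beta p_s$ and $A=Be^u\le\beta p_{s'}e^{y/\lambda}$.

\begin{lemma}
Assume (A1), and let $\lambda\ge L\ge8$. Then
\begin{equation}
\frac{dI}{dt}\le\lambda\sigma+\frac{C\beta}{\lambda}\big(F_L+q^2Ne^{-L/4}\big), \label{basic}
\end{equation}
where
\[
F_L=\sum_i\av{\sum_{s<s'}\min(p_s,p_{s'})\,(z_s-z_{s'})^2\,\mathbf 1\{|z_s-z_{s'}|\le L\}}.
\]
\end{lemma}

\begin{proof}
We sum Eq.~(\ref{pair}) over pairs and spines. Pairs with $y\le L$ have $e^{y/\lambda}\le e$ and give the term $F_L$.

Let $y>L$. Then $z_s\le-y/2$ or $z_{s'}\ge y/2$. In the first case $p_s\le e^{-y/2}$, so that
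$y^2p_s\le Ce^{-L/4}$. In the second case $\bar p_{s'}\le e^{-y/2}$. Since $y^2e^{y/\lambda}\le Ce^{y/4}$, we get
\[
y^2e^{y/\lambda}p_{s'}\le C\,p_{s'}\,\bar p_{s'}^{-1/2}\,\mathbf 1\{\bar p_{s'}\le e^{-L/2}\}.
\]
For each fixed state $s'$, the mean of $p_{s'}$ given $X_{-i}$ is $\bar p_{s'}$, so the right side has mean
at most $Ce^{-L/4}$. There are fewer than $q^2$ ordered pairs per spine.
\end{proof}

The quantity $F_L$ is controlled by $I_i=I(M;X_i\mid X_{-i})$, the information lost when
spine $i$ alone is hidden. In general $\sum_iI_i$ can be as large as $NI$, as when the stimulus is
stored in the parity of all spines. The next lemma shows that such a code dissipates energy
unless the graph needs many colors. Splitting a dependent family into color classes is a
standard device (e.g., Janson 2004).

\begin{lemma}
Under (A2), at every time, $\;\sum_iI_i\le\chi I+\sigma/\alpha$.
\end{lemma}

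\begin{proof}
We may assume $\sigma<\infty$. Fix $i,m,t$ and $x_{-i}$, and let $\nu$ be the stationary distribution of the
frozen rates $w$. It is unique by (A2). It is positive, because every positive rate has a
positive reverse. With $f=p/\nu$, the sum inside the brackets in Eq.~(\ref{epr}) equals
\[
\sum_{s\ne s'}J_{ss'}\ln\frac{f_s}{f_{s'}}+\sum_{s\ne s'}J_{ss'}\ln\frac{\nu_sw_{ss'}}{\nu_{s'}w_{s's}} ,
\]
which is the splitting of Hatano and Sasa (2001). The second sum is nonnegative, by
$\ln a\ge1-1/a$ and stationarity. The first is the rate at which $D(p\|\nu)$ decreases under the
frozen rates. By (A2), the frozen dynamics contains resets to $\kappa$ at rate $\alpha$. Its kernel over a time $u$
is therefore a mixture of a constant kernel, with weight $1-e^{-\alpha u}$, and another
kernel. By convexity and data processing, it multiplies $D(p\|\nu)$ by at most $e^{-\alpha u}$. Hence
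\begin{equation}
\delta_i:=\av{D(p\|\nu)}\le\sigma_i/\alpha . \label{local}
\end{equation}

Let $\mathcal C$ be a color class, let $Y$ be the state of the spines outside it, and let $H$ denote entropy. Write $\nu^{(i)}$ for the distribution
$\nu$ of spine $i$. No two spines of $\mathcal C$ interact, so $\prod_{i\in\mathcal C}\nu^{(i)}$ is a
distribution determined by $(M,Y)$. Gibbs' inequality gives
\[
H(X_{\mathcal C}\mid M,Y)\le\sum_{i\in\mathcal C}\av{-\ln\nu^{(i)}_{X_i}}
=\sum_{i\in\mathcal C}\big[H(X_i\mid M,X_{-i})+\delta_i\big].
\]
The chain rule gives $H(X_{\mathcal C}\mid Y)\ge\sum_{i\in\mathcal C}H(X_i\mid X_{-i})$. Subtracting, we get
\[
\sum_{i\in\mathcal C}(I_i-\delta_i)\le I(M;X_{\mathcal C}\mid Y)\le I .
\]
It remains to sum over the colors.
\end{proof}

For positive cooperativity there is a similar bound in which the graph plays no role. For a binary
spine we write $p=p_1$, $\bar p=\bar p_1$, and $\logit a=\ln[a/(1-a)]$.

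\begin{lemma}
For Glauber kinetics with positive cooperativity, at every time,
\[
\sum_iQ_i\le C\,(I+\mathcal D+\sigma/\beta),\qquad\text{where}\quad
Q_i=\av{p(1-p)\tanh^2\frac{\logit p-\logit\bar p}{2}}.
\]
\end{lemma}

The proof is in Appendix A.

\section*{4. Results on information gain, energy cost, and memory time.}

\subsection*{4.1. Minimal energy cost as a function of connectivity and sparseness.}

Define
\begin{equation}
\Gamma=\chi\ln\Big(1+\frac{N}{\chi k}\Big).
\end{equation}
For $\chi\ll N/k$ this is about $\chi\ln(N/\chi k)$, and for larger $\chi$ it saturates at $N/k$.

\begin{theorem}
(a) Assume (A1), (A2) and $\tau\ge(\alpha\beta)^{-1/2}$. If $I(\tau)\ge k>0$, then
\[
E\ge\frac{c_q\,k}{\beta\tau\,\Gamma}.
\]
(b) Let $1\le\chi\le N$, $0<k\le N/100$ and $\beta\tau\ge1$. There is a binary Glauber system that starts in equilibrium,
has only competitive pair couplings inside disjoint groups of at most $\chi$ spines, and, for a suitable
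ensemble of stimuli, satisfies
\[
I(\tau)\ge k,\qquad E\le W_*\le\frac{C\,k}{\beta\tau\,\Gamma}.
\]
\end{theorem}

\begin{proof}[Proof of (a)]
Let $k_*=\max_{t\le\tau}I(t)\ge k$. Suppose first that $\chi k\le N$. We have
\[
I_i=\av{\sum_sp_s(z_s-1+e^{-z_s})},\qquad z-1+e^{-z}\ge e^{-1}\min(z^2,|z|).
\]
If $|z_s|\ge|z_{s'}|$, the term of this pair in $F_L$ is at most $2Lp_s\min(z_s^2,|z_s|)$. Therefore
$F_L\le CqL\sum_iI_i$.

Take $L=8+4\ln(q^2N/\chi k)$. Then $q^2Ne^{-L/4}\le\chi k$ and $\chi L\le C_q\Gamma$. Lemmas 1 and 2 give,
for some $C_q\ge1$ and all $\lambda\ge L$,
\[
\frac{dI}{dt}\le\lambda\sigma+\frac{C_q\beta L}{\lambda}\Big(\chi k_*+\frac\sigma\alpha\Big).
\]
Choose $\lambda=2C_q\chi L\beta\tau$ and integrate up to the time at which $I=k_*$:
\[
k_*\le\lambda E+\frac{k_*}{2}+\frac{E}{2\chi\alpha\tau}.
\]
Since $1/(\alpha\tau)\le\beta\tau\le\lambda$, we get $k\le3\lambda E$, as claimed.

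Now let $\chi k>N$. With $L=8$ we have $F_L\le32q^2N$, so that $dI/dt\le\lambda\sigma+Cq^2N\beta/\lambda$,
where we may take $C\ge4$. The choice $\lambda=2Cq^2N\beta\tau/k$ is at least 8, because
$k\le N\ln q$ and $\beta\tau\ge1$. It gives $k\le2\lambda E$. In this case $N/k\le\Gamma/\ln2$, which
completes the proof.
\end{proof}

\begin{proof}[Proof of (b)]
\emph{One group.} Take $\ell=2n+1$ spines with total size $S=\sum x_i$, a common field $h(t)$, and
\[
U=\tfrac12\gamma\,(S-n)(S-n-1),\qquad\gamma>0 .
\]
All pair couplings equal $-\gamma$. As $\gamma\to\infty$, the dynamics is confined to the levels $S=n$
and $S=n+1$, which contain equally many configurations. Any of $n+1$ spines can carry the group
from one level to the other. The probability $p$ of the upper level therefore obeys
\[
\dot p=r(\rho-p),\qquad r=(n+1)\beta,\qquad\logit\rho=h .
\]
By symmetry the distribution is uniform on each level, and the entropy production rate is
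$\dot p\,(\logit\rho-\logit p)$.

The group starts in equilibrium with a small $p=p_0$. If it is not stimulated, it stays there at no
cost. If it is stimulated, we let $\sqrt p$ grow linearly from $\sqrt{p_0}$ to $1/2$, by setting
$\rho=p+\dot p/r$. Then $\dot p\le\sqrt p/\tau$, and $\rho\le3/4$ because $r\tau\ge1$. Consequently
\[
\dot p\,(\logit\rho-\logit p)\le\frac{\dot p^2}{r}\Big(\frac1p+\frac1{1-\rho}\Big)\le\frac{2}{r\tau^2}.
\]
The lag is at most $(\rho-p)(\logit\rho-\logit p)\le2/(r\tau)^2$. So the dissipated work of a stimulated group
never exceeds $4/(r\tau)$.

Let the group be stimulated with probability $\phi\le1/e$. As $p_0\to0$, it ends in the upper level with
probability $\phi/4$, and this outcome reveals the stimulation. The information is then at least
$(\phi/4)\ln(1/\phi)$. The information and Eq.~(\ref{work}) are continuous in the rates and in the distributions.
Hence for small $p_0>0$, and then large finite $\gamma$, the information is at least
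$(\phi/5)\ln(1/\phi)$ and the mean dissipated work never exceeds $5\phi/(r\tau)$.

\emph{Many groups.} Let $\ell$ be the largest odd integer not exceeding $\min(\chi,N/100k)$. It is at
least a third of this minimum. Form $G=\lfloor N/\ell\rfloor\ge N/2\ell\ge50k$ groups, and leave any other spines uncoupled and at rest.
Stimulate the groups independently, with $\phi\le1/e$ defined by $\phi\ln(1/\phi)=5k/G$. Then $I(\tau)\ge k$ and
$1/\phi\ge G/5k\ge N/(10\ell k)$. Since $r\ge\ell\beta/2$,
\[
W_*\le\frac{5G\phi}{r\tau}=\frac{25k}{r\tau\ln(1/\phi)}\le\frac{50k}{\beta\tau\,\ell\ln(N/10\ell k)} .
\]
Finally, $N/\ell k\ge100$, and $\ell\ln(N/10\ell k)\ge c\Gamma$. For $\chi\le N/100k$ the latter follows from
$\chi/3\le\ell\le\chi$. Otherwise it follows from $\ell\ge N/300k$ and $\Gamma\le N/k$.
\end{proof}

In words, competition fixes the total size of a group almost exactly while each spine keeps
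fluctuating. The total then acts as a single synapse that is about $\ell/2$ times faster.

\subsection*{4.2. Positive cooperativity cannot replace competition.}

\begin{theorem}
Consider binary spines with Glauber kinetics, positive cooperativity, and stimuli acting through local
fields, on any graph. If $\beta\tau\ge1$ and $I(\tau)\ge k>0$, then
\[
W_*\ge\frac{c\,k}{\beta\tau\ln^2(2+N/k)} .
\]
\end{theorem}

\begin{proof}
For a binary spine, $z_1-z_0=\logit p-\logit\bar p$ and $\min(p,1-p)\le2p(1-p)$. Also
$|y|\le CL\tanh(|y|/2)$ for $|y|\le L$. Thus $F_L\le CL^2\sum_iQ_i$. Take $L=8+4\ln(4N/k)$, and define
$k_*$ as before. Lemmas 1 and 3, with $\mathcal D\le W_*$, give
\[
\frac{dI}{dt}\le\lambda\sigma+\frac{C\beta L^2}{\lambda}\Big(k_*+W_*+\frac\sigma\beta\Big),
\]
where $C\ge1$. With $\lambda=2CL^2\beta\tau$, integration yields $k_*\le\lambda E+(k_*+W_*+E)/2$.
Hence $k\le(2\lambda+2)W_*$.
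\end{proof}

By Theorem 1, the best ratio $k/W_*$ for uncoupled spines is of order $\beta\tau\ln(N/k)$ when
$1\le k\le N/100$. Positive cooperativity can add at most one more logarithm, whereas competition
reaches the order of $\beta\tau N/k$. Theorem 2 also covers couplings that become positive after
exchanging the labels 0 and 1 on some spines. Pair couplings that give a large gain must therefore be frustrated.

\subsection*{4.3. Exact energy cost for unrestricted interactions.}

Let $s_*=\max_{y\ge0}y^2/(1+e^y)=0.4828\ldots$.

\begin{theorem}
Consider binary spines with arbitrary rates satisfying (A1), and with $P_0$ uniform. For every $\tau>0$,
if $I(\tau)\ge k>0$, then
\[
E\ge\frac{k^2}{s_*N\beta\tau}.
\]
The ratio of the infimum of $E$ to this bound tends to 1 if $\beta,\tau$ are fixed, $k=RN$, and first
$N\to\infty$ (in the sense of the upper limit) and then $R\to0$.
\end{theorem}

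\begin{proof}
We have $I\le\av{D(P^M_t\|P_0)}$. The derivative of the right side is given by Eq.~(\ref{rate}) with
$\bar p_s$ replaced by $1/2$. In Eq.~(\ref{pair}) we then have $p_s=1/(1+e^y)$, so its right side is at most
$\beta s_*/4\lambda$. Integration gives $k\le\lambda E+s_*N\beta\tau/4\lambda$. The choice
$\lambda=s_*N\beta\tau/2k$ proves the bound. A protocol that attains it is given in Appendix B.
\end{proof}

\subsection*{4.4. Exact trade-off between information, energy, and memory time.}

A variable that can be moved cheaply is also easily disturbed by noise. The next result quantifies
this for all interactions acting during learning.

\begin{theorem}
Consider binary spines with arbitrary rates satisfying (A1) up to time $\tau>0$. Suppose that
afterwards each spine flips independently at rate $\mu>0$, and let $K_T$ be the corresponding kernel.
Then, for every $N$ and $T>0$,
\[
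I(\tau+T)\le\av{D(P^M_\tau K_T\,\|\,P_0K_T)}\le\frac{\beta\tau\,E}{e^{4\mu T}-1}.
\]
For every $\beta,\tau,\mu,T$, the supremum of $I(\tau+T)/E$ over $N$, initial distributions and protocols equals
$\beta\tau/(e^{4\mu T}-1)$.
\end{theorem}

The proof combines the logarithmic-mean geometry and gradient estimate of Erbar and Maas (2012) with
the semigroup interpolation used for log-Harnack inequalities (Bobkov et al 2001; Wang 2010).

\begin{proof}
The first inequality holds for any reference distribution. For the second, we fix one stimulus, let $P_t$ and $\sigma$ refer to it, and average at the end. The logarithmic mean
$\Lambda(a,b)=\int_0^1a^{1-\zeta}b^\zeta d\zeta=(a-b)/\ln(a/b)$ is symmetric, increasing, concave and homogeneous of degree one. For a function $g$, put
\[
\|g\|_P^2=\sum_{\{x,x'\}}\Lambda\big(P(x),P(x')\big)\,[g(x')-g(x)]^2,
\]
where the sum runs over the edges of the cube. We need three estimates.

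(i) The two fluxes $A,B$ on an edge satisfy $(A-B)^2=\Lambda(A,B)(A-B)\ln(A/B)$ and
$\Lambda(A,B)\le\beta\Lambda(P_t(x),P_t(x'))$. By the Cauchy--Schwarz inequality,
\[
\Big|\sum_x\dot P_t(x)g(x)\Big|\le\sqrt{\beta\sigma(t)}\,\|g\|_{P_t}.
\]

(ii) We have $\|K_ug\|_P\le e^{-2\mu u}\|g\|_{PK_u}$. Indeed, the difference of $K_ug$ in direction $i$ equals
$e^{-2\mu u}$ times the difference of $g$, averaged over the flips of the other spines. Apply Jensen's
inequality to its square. Concavity and homogeneity then move this average inside $\Lambda$. The flips of spine
$i$ itself mix the two arguments of $\Lambda$, which can only increase it.

(iii) For $a,b>0$ and real $z$, the weighted arithmetic--geometric mean inequality gives
\[
a(e^z-1-z)+b(e^{-z}-1+z)=z^2\int_0^1\big[(1-\zeta)ae^{\zeta z}+\zeta be^{-(1-\zeta)z}\big]d\zeta\ge z^2\Lambda(a,b).
\]

Now let $f=P_\tau K_T/P_0K_T$, and for $0\le u\le T$ define
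\[
g_u=\ln K_{T-u}f,\qquad t(u)=\tau\,\frac{e^{4\mu u}-1}{e^{4\mu T}-1},\qquad
R_u=P_{t(u)}K_u,\qquad\Psi(u)=\sum_xR_u(x)g_u(x).
\]
Then $\Psi(T)=D(P_\tau K_T\|P_0K_T)$, and $\Psi(0)\le0$ by Jensen's inequality. Differentiating $K_u$ and
$g_u$ produces $-\mu$ times the sum over edges of the left side of (iii), with $a=R_u(x)$, $b=R_u(x')$ and
$z=g_u(x')-g_u(x)$. The derivative of $P_{t(u)}$ is bounded by (i) and (ii). Therefore
\[
\Psi'\le-\mu\|g_u\|_{R_u}^2+t'\sqrt{\beta\sigma}\,e^{-2\mu u}\|g_u\|_{R_u}
\le\frac{\beta\sigma\,t'^2e^{-4\mu u}}{4\mu}=\frac{\beta\tau}{e^{4\mu T}-1}\,\sigma(t(u))\,t'(u).
\]
Integration proves the bound. Its sharpness is shown in Appendix B.
\end{proof}

\section*{5. Summary and Discussion.}

Under the stated assumptions, the conclusions are as follows.

(i) The best information per energy is of order $\beta\tau\,\chi\ln(1+N/\chi k)$. In the optimal protocol the
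logarithm comes from sparse stimulation, much as in energy efficient neural codes (Levy and Baxter 1996), and
the factor $\chi$ comes from competition. Nearest neighbor coupling on a dendrite, of either sign,
can improve the optimum over that of uncoupled spines only by a constant factor.

(ii) The advantage of negative cooperativity seen by Karbowski and Urban has an unbounded counterpart when many spines compete
with one another. The optimal groups nearly conserve their total size, which is reminiscent of the conservation of total
synaptic weight reported by Royer and Par\'e (2003).

(iii) For a fixed amount of information, additional spines lower the minimal cost of learning. The cost
falls as $1/\ln N$ for local coupling, and as $1/N$ for global competition. A loss of learning
efficiency at large $N$ is therefore not a thermodynamic necessity.

(iv) If the trace decays by independent flips, cheap learning is paid for in memory time. Theorem 4 implies
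$I(\tau+T)\,T/E\le\beta\tau/4\mu$, whatever the interactions during learning.

These results have limits. The energy counted is the dissipation of the spine system. It excludes the
reversible free energy change and the machinery that produces the stimulus. The protocol in Theorem 1
uses strong couplings, and the one in Theorem 3 uses many-body, stimulus-dependent rates that are not
biologically realistic. Theorem 1 is sharp over graphs with a given chromatic number, and for dendrites
with a given interaction range, but we do not claim that it is sharp for each graph. We also do not know
whether $W_*$ can be replaced by $E$ in Theorem 2, or whether its second logarithm is needed.

\section*{Appendix A: Proof of Lemma 3.}

\noindent{\bf An exponential inequality.}
Let $\pi$ be a Gibbs distribution with positive cooperativity, and put $g_i=x_i-\rho_i$. For all constants
$\theta_i\in[0,1]$,
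\begin{equation}
\sum_x\pi(x)\prod_i(1-\theta_ig_i)\le1,\qquad\sum_x\pi(x)\prod_i(1+\theta_ig_i)\le1 . \label{expo}
\end{equation}
To see the first, note that $f=\prod_{j\ne i}(1-\theta_jg_j)$ is a product of nonnegative factors that are
nondecreasing in $x_i$. Given $x_{-i}$, the mean of $fg_i$ under $\pi$ is the covariance of $f$ and $x_i$, which is
nonnegative. Setting $\theta_i=0$ can thus only increase the sum, and we do this for one $i$ after another.
For the second inequality the corresponding $f$ is nonincreasing in $x_i$, and the argument is the same.

\medskip\noindent{\bf Notation.}
For $a,b\in(0,1)$ define
\[
d(a,b)=a(1-b)+b(1-a),\qquad\eta(a,b)=\frac{|a-b|}{d(a,b)},\qquad\Delta(a,b)=\frac{(a-b)^2}{d(a,b)} .
\]
Then $a(1-a)\le d\le1$, and $\eta=\tanh(|\logit a-\logit b|/2)$ is a metric bounded by 1. Because
$(a+b)(2-a-b)=2d-(a-b)^2\in[d,2d]$, the quantity $\Delta$ is within a factor 2 of the squared Hellinger
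distance $(\sqrt a-\sqrt b)^2+(\sqrt{1-a}-\sqrt{1-b})^2$. So $\Delta$ obeys the triangle inequality up to a
constant factor, and it is at most twice the divergence $D$. By Eq.~(\ref{local}),
\[
\epsilon_i:=\av{\Delta(p,\rho_i)}\le2\sigma_i/\beta .
\]

Fix the time. Draw a second stimulus $M'$ from the posterior distribution given $X$, conditionally
independently of $M$. The distribution of $(M,M',X)$ is symmetric in $M$ and $M'$. Primes denote quantities
computed with $M'$, and we drop the index $i$ inside averages. Put
\[
Y_i=\av{\Delta(\rho,\rho')},\qquad
u_i=\frac{\rho_i'-\rho_i}{d(\rho_i,\rho_i')}=\tanh\frac{h_i^{M'}-h_i^M}{2}.
\]
Since stimuli act through fields, $u_i$ depends only on $(M,M')$.

\medskip\noindent{\bf Step 1: $Q_i\le C(Y_i+\epsilon_i)$.}
Let $\omega$ be the posterior of the stimulus given $X_{-i}$. Given $M$ and $X_{-i}$, the distribution of $M'$
has the following density with respect to $\omega$:
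\[
\frac{p\,p'}{\bar p}+\frac{(1-p)(1-p')}{1-\bar p}\ge\min\Big(\frac p{\bar p},\frac{1-p}{1-\bar p}\Big)
\ge\frac{p(1-p)}{d(p,\bar p)} .
\]
The function $\Delta(p,\cdot)$ is convex, and $p'$ has mean $\bar p$ under $\omega$. Hence
\[
\av{\Delta(p,p')}\ge\av{\frac{p(1-p)\Delta(p,\bar p)}{d(p,\bar p)}}=\av{p(1-p)\eta(p,\bar p)^2}=Q_i .
\]
The triangle inequality along $p,\rho,\rho',p'$ completes the step.

\medskip\noindent{\bf Step 2: two moments.}
Exchanging $M$ and $M'$ reverses the sign of $u$, so
\begin{equation}
\av{ug}=\tfrac12\av{u(g-g')}=\tfrac12Y_i . \label{first}
\end{equation}
Next, $|u|\le\eta(\rho,\bar p)+\eta(\rho',\bar p)$. If the first term is the larger one, then
$u^2g^2\le4\eta(\rho,\bar p)^2g^2$. Otherwise $g^2\le2g'^2+2(\rho-\rho')^2$ gives
$u^2g^2\le8\eta(\rho',\bar p)^2g'^2+2\Delta(\rho,\rho')$. By symmetry,
\[
\av{u^2g^2}\le12\av{\eta(\rho,\bar p)^2g^2}+2Y_i .
\]
Given $(M,X_{-i})$, the mean of $g^2$ is $p(1-p)+(p-\rho)^2$. We have
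$\eta(\rho,\bar p)^2\le2\eta(p,\bar p)^2+2\eta(p,\rho)^2$, and both $p(1-p)\eta(p,\rho)^2$ and $(p-\rho)^2$ are
at most $\Delta(p,\rho)$. Thus $\av{\eta(\rho,\bar p)^2g^2}\le2Q_i+3\epsilon_i$. With Step 1, for an absolute
constant $C_1\ge1$,
\begin{equation}
\av{u^2g^2}\le C_1(Y_i+\epsilon_i). \label{second}
\end{equation}

\medskip\noindent{\bf Step 3: change of measure.}
Let $c_1=1/(4C_1)$ and $\Phi=\frac12\sum_i\ln(1+c_1u_ig_i)$. For fixed $(M,M')$, split the spines by the
sign of $u_i$. The Cauchy--Schwarz inequality and Eq.~(\ref{expo}) show that $e^\Phi$ has mean at most 1
under $\pi^M$. The variational formula for $D$ gives
\[
\av\Phi\le\av{D\big(\Pr(X=\cdot\mid M,M')\,\|\,\pi^M\big)}=I(M';X\mid M)+\mathcal D\le I+\mathcal D .
\]
The last step uses $I(M';X\mid M)=H(M'\mid M)-H(M'\mid X)\le I(M';X)=I$.

On the other hand, $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$. Eqs.~(\ref{first}) and (\ref{second}) then give
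$2\av\Phi\ge(c_1/4)\sum_i(Y_i-\epsilon_i)$. Therefore $\sum_iY_i\le C(I+\mathcal D+\sigma/\beta)$, and Step 1
proves the lemma. \hfill$\square$

\section*{Appendix B: Protocols that attain the exact constants.}

\noindent{\bf Sharpness in Theorem 3.}
The idea is the algebraic binning used in dirty-paper coding (Costa 1983; Zamir et al 2002). Let $y_*$ be
the maximizer defining $s_*$, let $p_*=1/(1+e^{y_*})$, and let $h_2$ be the binary entropy in nats. Then $s_*=p_*y_*^2$
and $h_2'(p_*)=y_*$.

Fix a small $\delta>0$. Let $Z(t)$ consist of independent bits with mean $p=p_*-\delta t/\tau$, generated by
the rates
\[
w_{10}=\beta,\qquad w_{01}=\frac{\beta p-\delta/\tau}{1-p}\in(0,\beta).
\]
Its entropy production per bit is $(1+o(1))\,\delta^2/(\beta\tau p_*)$ as $\delta\to0$.

Put $r=\lfloor N(h_2(p_*)-\delta^2)/\ln2\rfloor$. Outside an event of exponentially small probability, each value of
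$Z(0)$ has probability at most $e^{-N(h_2(p_*)-\delta^2/2)}$. The leftover hash lemma (Impagliazzo et al 1989) states that if all values of
$Z$ have probability at most $b$, then for a uniformly random binary $r\times N$ matrix $V$ the mean total
variation distance of $VZ$ from the uniform distribution is at most $\frac12\sqrt{2^rb}$. Hence for some
$V$, the vector $VZ(0)$ is exponentially close to uniform. For large $N$ this $V$ has full rank.

Let $M$ be uniform on $\{0,1\}^r$. Let $P^m_t$ be the distribution of $a+Z(t)$ modulo 2, where $a$ is uniform
on $\{a:Va=m\}$. We generate it with the fluxes averaged over $a$. The resulting rates are convex
combinations of $w_{10}$ and $w_{01}$, so they satisfy (A1) and are bounded below uniformly in $N$. By
convexity of $(A-B)\ln(A/B)$, the cost is at most that of $Z$. The mixture over $m$ is uniform, so
\[
I(\tau)=r\ln2-H(VZ(\tau))\ge r\ln2-Nh_2(p_*-\delta)\ge(1+o(1))\,Ny_*\delta-\ln2 .
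\]

The distributions $P^m_0$ are only exponentially close to uniform. We keep the rates and start instead from
the exactly uniform distribution. All later distributions change by an exponentially small amount in total
variation. So do the entropies, and hence $I(\tau)$. The same holds for $E$, which is an entropy change plus the
time integral of the mean of a function of size $O(N)$. As $N\to\infty$ we thus reach
$R=(1+o(1))y_*\delta$ with $E/N\le(1+o(1))R^2/(s_*\beta\tau)$.

\medskip\noindent{\bf Sharpness in Theorem 4.}
Let $y(x)=N^{-1/2}\sum_i(2x_i-1)$, and let $\pi\propto e^{-\gamma y^2/2}$ with $\gamma>0$, which describes global
competition. Write $\pi[\cdot]$ for its mean. Take $\beta'<\beta$ and the Metropolis fluxes
$j(x,x')=\beta'\min(\pi(x),\pi(x'))$ on the edges of the cube. Define
\[
f(x)=\frac1{\pi(x)}\sum_{x'}j(x,x')[y(x)-y(x')],\qquad
\mathcal E=\sum_{\{x,x'\}}j(x,x')[y(x)-y(x')]^2=\pi[fy].
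\]
For two equally likely stimuli $\pm$, the distributions $P^\pm_t=\pi\,(1\pm\varepsilon tf/\tau)$ solve the
master equation with the rates
\[
w^\pm(x\to x')=\frac{j(x,x')}{P^\pm_t(x)}\Big[1\pm\varepsilon\,\frac{y(x')-y(x)}{2\tau}\Big].
\]
For small $\varepsilon$ these satisfy (A1), and $E=(1+o(1))\,\varepsilon^2\mathcal E/\tau$.

At time $\tau+T$ the distributions are $(\pi K_T)(1\pm\varepsilon f_T)$ for a function $f_T$ independent of
$\varepsilon$. Hence $I(\tau+T)=(1+o(1))\frac12\varepsilon^2(\pi K_T)[f_T^2]$. We have
\[
(\pi K_T)[f_Ty]=e^{-2\mu T}\mathcal E,\qquad(\pi K_T)[y^2]=1-e^{-4\mu T}+e^{-4\mu T}\pi[y^2].
\]
The Cauchy--Schwarz inequality gives
\[
\lim_{\varepsilon\to0}\frac{I(\tau+T)}{E}\ge\frac{\tau\,\mathcal E/2}{e^{4\mu T}-1+\pi[y^2]} .
\]
Here $\mathcal E/2$ is the mean flip rate of a spine under $\pi$. As $N\to\infty$, the central limit theorem
gives $\pi[y^2]\to1/(1+\gamma)$. The energy change in a flip is at most $2\gamma(|y|/\sqrt N+1/N)$, so
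$\mathcal E/2\to\beta'$. Letting $\gamma\to\infty$ and $\beta'\to\beta$ proves the claim.

\section*{References}

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=0pt}
\item Bobkov SG, Gentil I, Ledoux M (2001) Hypercontractivity of Hamilton--Jacobi equations. {\it J. Math. Pures Appl.} {\bf 80}: 669--696.
\item Costa MHM (1983) Writing on dirty paper. {\it IEEE Trans. Inf. Theory} {\bf 29}: 439--441.
\item Dechant A (2022) Minimum entropy production, detailed balance and Wasserstein distance for continuous-time Markov processes. {\it J. Phys. A} {\bf 55}: 094001.
\item Erbar M, Maas J (2012) Ricci curvature of finite Markov chains via convexity of the entropy. {\it Arch. Ration. Mech. Anal.} {\bf 206}: 997--1038.
\item Goldt S, Seifert U (2017) Stochastic thermodynamics of learning. {\it Phys. Rev. Lett.} {\bf 118}: 010601.
\item Hatano T, Sasa S (2001) Steady-state thermodynamics of Langevin systems. {\it Phys. Rev. Lett.} {\bf 86}: 3463--3466.
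\item Impagliazzo R, Levin LA, Luby M (1989) Pseudo-random generation from one-way functions. {\it Proc. 21st ACM STOC}: 12--24.
\item Janson S (2004) Large deviations for sums of partly dependent random variables. {\it Random Struct. Algorithms} {\bf 24}: 234--248.
\item Karbowski J, Urban P (2024) Cooperativity, information gain, and energy cost during early LTP in dendritic spines. {\it Neural Comput.} {\bf 36}: 271--311.
\item Lahiri S, Sohl-Dickstein J, Ganguli S (2016) A universal tradeoff between power, precision and speed in physical communication. arXiv:1603.07758.
\item Levy WB, Baxter RA (1996) Energy efficient neural codes. {\it Neural Comput.} {\bf 8}: 531--543.
\item Nagase R, Sagawa T (2024) Thermodynamically optimal information gain in finite-time measurement. {\it Phys. Rev. Research}; arXiv:2307.16757.
\item Ngampruetikorn V, Schwab DJ, Stephens GJ (2020) Energy consumption and cooperation for optimal sensing. {\it Nat. Commun.} {\bf 11}: 975.
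\item Rolandi A, Abiuso P, Perarnau-Llobet M (2023) Collective advantages in finite-time thermodynamics. {\it Phys. Rev. Lett.} {\bf 131}: 210401.
\item Royer S, Par\'e D (2003) Conservation of total synaptic weight through balanced synaptic depression and potentiation. {\it Nature} {\bf 422}: 518--522.
\item Shiraishi N, Saito K, Tasaki H (2016) Universal trade-off relation between power and efficiency for heat engines. {\it Phys. Rev. Lett.} {\bf 117}: 190601.
\item Tanabe K (2026) Thermodynamic limits of information storage under persistent noise. arXiv:2611.35518.
\item Van Vu T, Saito K (2023) Thermodynamic unification of optimal transport: thermodynamic uncertainty relation, minimum dissipation, and thermodynamic speed limits. {\it Phys. Rev. X} {\bf 13}: 011013.
\item Wang F-Y (2010) Harnack inequalities on manifolds with boundary and applications. {\it J. Math. Pures Appl.} {\bf 94}: 304--321.
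\item Zamir R, Shamai S, Erez U (2002) Nested linear/lattice codes for structured multiterminal binning. {\it IEEE Trans. Inf. Theory} {\bf 48}: 1250--1276.
\end{list}

\end{document}
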